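\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand\thesection{\Roman{section}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\G}{\mathbb{G}_n}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\pto}{\overset{p}{\to}}

\title{Asymptotic Normality of Expectile Neural Networks by Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lin, Shen and Lu state that the sieve estimator of an expectile neural network is consistent and asymptotically normal. We give a short proof of these conclusions by comparing the estimator with one nonrandom function, the risk minimizer over the convex hull of the sieve. No Donsker theorem, entropy bound for networks or approximation rate is used. We have to restrict the growth of the output weights, and we show by an example that the original statement, which has no such restriction, is false. Its conditions on the width and on the error variance are not needed.

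\textbf{keywords: neural networks, expectiles, convex hull, consistency, normality}
\end{abstract}

\section{Introduction}
A neural network whose size grows with the sample can be studied as a sieve estimator in the regression model
\[
Y_i=f_0(X_i)+\epsilon_i .
\]
Lin, Shen and Lu \cite{LSL} take this view of a network $\hat f_n$ with one hidden layer, fitted by asymmetric least squares at level $\tau$. Write $P$ for the law of an observation, $P_n$ for the empirical measure and $\G=\sqrt n(P_n-P)$. Their main result \cite[Theorem 6]{LSL} has three conclusions:
\begin{equation}\label{claims}
P(\hat f_n-f_0)^2\pto0,\qquad \G(\hat f_n-f_0)\pto0,\qquad
\G\hat f_n\overset{d}{\to}N\bigl(0,Pf_0^2-(Pf_0)^2\bigr).
\end{equation}
The network has $r_n$ hidden units, and its output and input weights are bounded by $V_n$ and $M_n$. All three sequences tend to infinity, and the only growth condition is $r_n\log r_n=o(n)$.

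The statement cannot be proved in this generality. Theorem \ref{false} below shows that \eqref{claims} can fail whenever $V_n/\sqrt n\to\infty$, even for least squares with Gaussian errors. The argument in \cite{LSL} treats $V_n$ as a constant in its covering bound, and it applies a result about one fixed Donsker class to a growing sequence of classes. We prove the theorem for constant $V_n$ with no growth condition, and for $V_n\to\infty$ under the single condition
\begin{equation}\label{growth}
V_n^{2d+5}=o(m_n),\qquad m_n=\min(r_n,\sqrt n),
\end{equation}
where $d$ is the number of covariates. Every continuous $f_0$, every $\tau$ and every finite error variance is allowed, and $r_n$ and $M_n$ may grow arbitrarily fast. For $\tau\ne1/2$ the first limit in \eqref{claims} is $f_0$ plus a constant, as explained in Section II. We do not claim that \eqref{growth} is sharp, and we do not settle normality between \eqref{growth} and the range of the counterexample.

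The route in \cite{LSL} passes through a covering bound for the whole sieve, a truncation argument, a general consistency theorem for sieves and the Donsker property. The closest related work \cite{SJSL} treats squared loss with fixed design. It also uses the entropy of the sieve, and its normality theorem, for a differently centered statistic, assumes rates of approximation. Our proof splits the error at the risk minimizer $f_n$ over the convex hull of the sieve. Convexity bounds $\hat f_n-f_n$ at a rate that does not involve the approximation error. The rest of the error is nonrandom, so Chebyshev's inequality handles it. Only a single hidden unit ever has to be covered.

Several ingredients are known, and we reprove them in the form we need. Quadratic bounds for the expectile risk appear in \cite{FS,LTLL}. The sampling argument in Lemma \ref{close} is Maurey's \cite{Pi}, used for networks by Barron \cite{Ba}. Lee, Bartlett and Williamson \cite{LBW} compare a fitted network with the best element of the convex hull. The projection argument in Lemma \ref{local} is due to Bousquet, Koltchinskii and Panchenko \cite[Theorem 1]{BKP}.

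Section II defines the estimator and Section III proves two uniform bounds. Consistency and normality follow in Sections IV and V. Section VI contains the counterexample and is not used in the proof.

\section{Expectile neural networks}
Let $\cX\subset\mathbb R^d$ be compact and $f_0\in C(\cX)$. The pairs $(X_i,\epsilon_i)$ are i.i.d., $X_i\in\cX$ is independent of $\epsilon_i$, $E\epsilon_i=0$ and $E\epsilon_i^2<\infty$. The norms of $L_2(P)$ and $L_2(P_n)$ are $\|\cdot\|$ and $\|\cdot\|_n$. The letter $C$ denotes constants that depend only on $d$, $\tau$ and $EY^2$.

With $\sigma(t)=1/(1+e^{-t})$, the sieve is
\[
\cF_n=\Bigl\{\alpha_0+\sum_{j=1}^{r_n}\alpha_j\sigma(\gamma_j^Tx+b_j):\ 
\sum_{j=0}^{r_n}|\alpha_j|\le V_n,\ \ \max_j\bigl(|\gamma_j|_1+|b_j|\bigr)\le M_n\Bigr\},
\]
where $V_n\ge4$ and $r_n,M_n\to\infty$. For $\tau\in(0,1)$ put
\[
\rho(u)=|\tau-1_{\{u<0\}}|\,u^2,\qquad R(f)=P\rho(Y-f(X)),\qquad R_n(f)=P_n\rho(Y-f(X)).
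\]
The estimator $\hat f_n$ is any measurable minimizer of $R_n$ over $\cF_n$. The suprema below are measurable because $C(\cX)$ is separable.

Let $c=\min(\tau,1-\tau)$. The derivative $\rho'$ is continuous and piecewise linear with slopes in $[2c,2]$, so $ct^2\le\rho(u-t)-\rho(u)+\rho'(u)t\le t^2$. Writing $\xi_f=\rho'(Y-f(X))$, we obtain
\begin{equation}\label{quad}
c\|g-f\|^2\le R(g)-R(f)+P[\xi_f(g-f)]\le\|g-f\|^2 .
\end{equation}
The same holds with $R_n$, $P_n$ and $\|\cdot\|_n$. If $f$ minimizes $R$ over a convex set containing $g$, then applying the upper bound to $f+t(g-f)$ and letting $t\downarrow0$ gives
\begin{equation}\label{foc}
P[\xi_f(g-f)]\le0 .
\end{equation}

The conditional $\tau$-expectile of $Y$ is $f_\tau=f_0+e_\tau$, where $e_\tau$ is the unique solution of $E\rho'(\epsilon-e_\tau)=0$. By independence, $P[\xi_{f_\tau}g]=0$ for every square integrable function $g$ of $X$.

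For $\tau\neq1/2$, \cite{LSL} assumes $c\eta^2>|1-2\tau|E\epsilon^2$, where $\eta$ is the radius of a neighborhood of $f_0$. Consistency requires this for every $\eta>0$, which leaves only the cases $\tau=1/2$ and $\epsilon=0$. Since $E\rho'(\epsilon)=(2\tau-1)E|\epsilon|$, these are exactly the cases in which $f_\tau=f_0$. By working with $f_\tau$ we include them and can drop the assumption.

\section{Uniform law of large numbers}
Let $\cH$ consist of the constants $\pm1$ and all functions $\pm\sigma(\gamma^Tx+b)$. Let $\cK$ be its closed convex hull in $C(\cX)$. This set is symmetric, and $\cF_n\subset V_n\cK$.

Given the sample, we identify a function with its vector of $n$ values. For $t\in\mathbb R^n$ put $Z(t)=n^{-1/2}\sum_is_it_i$, where the $s_i$ are independent uniform signs. Write $N$ for covering numbers, with centers in the set covered. We use three textbook facts.
\begin{itemize}
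\item[(F1)] \emph{Symmetrization} \cite[Lemma 2.3.1]{VW}. For a class of integrable functions, $E\sup_g|\G g|\le2E\sup_g|Z(g)|$.
\item[(F2)] \emph{Dudley's bound} \cite[Corollary 2.2.8]{VW}. If $T\subset\mathbb R^n$ and $\|t\|_n\le a$ on $T$, then
\[
E_s\sup_{t\in T}|Z(t)|\le C\int_0^a\sqrt{\log\bigl(2N(u,T,\|\cdot\|_n)\bigr)}\,du .
\]
\item[(F3)] \emph{Covering one unit.} For every probability measure $Q$ on $\cX$ and $0<\eta\le1$,
\[
N(\eta,\cH,L_2(Q))\le C\eta^{-2(d+1)} .
\]
Indeed, the units take values in $[0,1]$ and have pseudo-dimension at most $d+1$. By Haussler's bound they have an $\eta^2$-net in $L_1(Q)$ of size at most $e(d+2)(2e/\eta^2)^{d+1}$ \cite[Theorems 11.3, 11.4 and 18.4]{AB}. This is an $\eta$-net in $L_2(Q)$.
\end{itemize}

\begin{lem}\label{global}
For every square integrable $w=w(X,Y)$,
\[
E\sup_{g,\tilde g\in\cK}|\G(wg\tilde g)|\le C\|w\| .
\]
In particular, $D_n=\sup_{g\in\cK}\bigl|\|g\|_n^2-\|g\|^2\bigr|$ satisfies $ED_n\le Cn^{-1/2}$.
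\end{lem}
\begin{proof}
By bilinearity we may take the supremum over $g,\tilde g\in\cH$. Fix a sample with $\|w\|_n>0$, and let $Q$ give $X_i$ mass proportional to $w(X_i,Y_i)^2$. Pairs from an $\eta$-net of $\cH$ in $L_2(Q)$ give a $2\eta\|w\|_n$-net of the vectors $wg\tilde g$. By (F3) its size is at most $C\eta^{-4(d+1)}$. These vectors have norm at most $\|w\|_n$, so (F2) gives $E_s\sup|Z(wg\tilde g)|\le C\|w\|_n$. This is also true when $\|w\|_n=0$. Now use (F1) and $E\|w\|_n\le\|w\|$.
\end{proof}

For functions of small norm the bound improves.

\begin{lem}\label{local}
If $n^{-1/4}\le\delta\le1$, then
\[
E\sup_{g\in\cK,\ \|g\|\le\delta}|\G g|\le C\delta^{2/(2d+5)} .
\]
\end{lem}
\begin{proof}
Fix the sample and put $\eta=\delta^{1/(d+2)}$. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the span of a smallest $\eta$-net of $\cH$ in $\|\cdot\|_n$. Split $Z(g)=Z(\Pi g)+Z(g-\Pi g)$.

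For the first term, the Cauchy--Schwarz inequality and (F3) give
\[
|Z(\Pi g)|\le|\Pi s|_2\,\|g\|_n\le|\Pi s|_2\,(\delta^2+D_n)^{1/2},\qquad
E_s|\Pi s|_2^2=\operatorname{rank}\Pi\le C\eta^{-2(d+1)} .
\]
The second term is linear in $g$, so the supremum of its absolute value is the same over $\cK$ as over $\cH$. The set $(I-\Pi)\cH$ lies in the ball of radius $\eta$. Its covering numbers are at most those of $\cH$, because $I-\Pi$ is a contraction. By (F2) and (F3), the expected supremum is at most $C\eta\sqrt{\log(e/\eta)}$.

Since $ED_n\le C\delta^2$, (F1) bounds the expectation in the lemma by
\[
C\delta\eta^{-(d+1)}+C\eta\sqrt{\log(e/\eta)}\le C\delta^{1/(d+2)}\sqrt{\log(e/\delta)}\le C\delta^{2/(2d+5)}.\qedhere
\]
\end{proof}

\section{Consistency}
The universal approximation theorem \cite{HSW} says that the linear span of $\cH$ is dense in $C(\cX)$. If $V_n\to\infty$, each element of this span belongs to $\cF_n$ for all large $n$. Hence there are nonrandom $g_n\in\cF_n$ with $\|g_n-f_\tau\|_\infty\to0$.

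\begin{thm}\label{cons}
Let $V_n\to\infty$. If $V_n^2=o(n)$, then $\|\hat f_n-f_\tau\|_n\pto0$. If $V_n^4=o(n)$, then also $\|\hat f_n-f_\tau\|\pto0$.
\end{thm}
\begin{proof}
Use the empirical form of \eqref{quad} at $f=f_\tau$, with the lower bound for $\hat f_n$ and the upper bound for $g_n$. Since $R_n(\hat f_n)\le R_n(g_n)$,
\[
c\|\hat f_n-f_\tau\|_n^2\le\|g_n-f_\tau\|_n^2+P_n[\xi_{f_\tau}(\hat f_n-g_n)] .
\]
In the last term $P_n$ can be replaced by $P_n-P$, and $\hat f_n-g_n\in2V_n\cK$. By Lemma \ref{global} with $\tilde g=1$, this term is $O_p(V_n/\sqrt n)$. This proves the first claim. The second follows from $\|\hat f_n-g_n\|^2\le\|\hat f_n-g_n\|_n^2+4V_n^2D_n$.
\end{proof}

Normality calls for a rate, which continuity of $f_0$ does not provide. We therefore measure the error from a different center. Let $\cH_n\subset\cH$ consist of $\pm1$ and the signed units with $|\gamma|_1+|b|\le M_n$. Let $\cC_n$ be the closed convex hull of $V_n\cH_n$ in $C(\cX)$, so that $\cF_n\subset\cC_n\subset V_n\cK$. For each $n$ the functions in $\cC_n$ are uniformly bounded and uniformly Lipschitz. Thus $\cC_n$ is compact, and we can choose a nonrandom
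\[
f_n\in\operatorname*{argmin}_{f\in\cC_n}R(f).
\]
When $V_n\to\infty$, \eqref{quad} gives
\begin{equation}\label{bias}
c\|f_n-f_\tau\|^2\le R(f_n)-R(f_\tau)\le R(g_n)-R(f_\tau)\le\|g_n-f_\tau\|^2\to0 .
\end{equation}

\begin{lem}\label{close}
For all $r_n$, $V_n$ and $M_n$, we have $E\|\hat f_n-f_n\|^2\le CV_n^2/m_n$.
\end{lem}
\begin{proof}
Fix the sample, and let $f$ be a finite convex combination of elements of $V_n\cH_n$. Draw $r_n$ of these elements independently, with their weights as probabilities, and let $g$ be the average. Then $g\in\cF_n$, and $g(x)$ has mean $f(x)$ and variance at most $V_n^2/r_n$. Average the upper bound in the empirical form of \eqref{quad} over the draws. The linear term vanishes, and $R_n(\hat f_n)\le R_n(g)$, so
\[
R_n(\hat f_n)\le R_n(f)+V_n^2/r_n .
\]
By continuity this holds for $f=f_n$. The empirical lower bound in \eqref{quad}, together with \eqref{foc}, now gives
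\[
c\|\hat f_n-f_n\|_n^2\le V_n^2/r_n+(P_n-P)[\xi_{f_n}(\hat f_n-f_n)] .
\]
Here $\hat f_n-f_n\in2V_n\cK$ and $\|\xi_{f_n}\|\le2\|Y\|+2V_n\le CV_n$. By Lemma \ref{global}, the last term has expectation at most $CV_n^2/\sqrt n$. Replacing $\|\cdot\|_n^2$ by $\|\cdot\|^2$ adds at most $4V_n^2D_n$, whose expectation has the same bound.
\end{proof}

\section{Normality}
We can now prove the main theorem.

\begin{thm}\label{main}
Let $r_n,V_n,M_n\to\infty$ and assume \eqref{growth}. Then
\[
\int(\hat f_n-f_\tau)^2\,dP\pto0,\qquad
\frac1{\sqrt n}\sum_{i=1}^n\bigl((\hat f_n-f_0)(X_i)-P(\hat f_n-f_0)\bigr)\pto0,
\]
and
\[
\frac1{\sqrt n}\sum_{i=1}^n\bigl(\hat f_n(X_i)-P\hat f_n\bigr)\overset{d}{\to}N\bigl(0,Pf_0^2-(Pf_0)^2\bigr).
\]
\end{thm}
\begin{proof}
The first claim follows from \eqref{bias} and Lemma \ref{close}. Since $\G$ vanishes on constants,
\[
\G(\hat f_n-f_0)=\G(\hat f_n-f_n)+\G(f_n-f_\tau).
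\]
The function $f_n-f_\tau$ is nonrandom, so the last term has mean zero and variance at most $\|f_n-f_\tau\|^2\to0$.

For the other term, fix $L\ge1$ and put $\delta=L/\sqrt{m_n}$, which lies in $[n^{-1/4},1]$ for large $n$. The function $(\hat f_n-f_n)/(2V_n)$ belongs to $\cK$. By Lemma \ref{close}, its norm exceeds $\delta$ with probability at most $C/L^2$. Lemma \ref{local} and Markov's inequality give, for $t>0$,
\[
\Pr\bigl(|\G(\hat f_n-f_n)|>t\bigr)\le\frac C{L^2}+\frac{CV_n}{t}\Bigl(\frac{L^2}{m_n}\Bigr)^{1/(2d+5)} .
\]
Let $n\to\infty$, using \eqref{growth}, and then $L\to\infty$. This proves the second claim. The third follows from the central limit theorem for $\G f_0$.
\end{proof}

With a constant bound on the output weights, the sieve need not approximate $f_\tau$. The same proof applies to the best available function.

\begin{cor}
Let $V_n=V$ be constant and $r_n,M_n\to\infty$. Let $f_*$ minimize $R$ over the closure of $V\cK$ in $L_2(P)$. Then \eqref{claims} holds with $f_*$ in place of $f_0$. If $f_\tau$ lies in that closure, then $f_*=f_\tau$.
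\end{cor}
\begin{proof}
By \eqref{quad}, $R$ is continuous and strongly convex on $L_2(P)$, with global minimizer $f_\tau$. So $f_*$ exists and is unique, and the last assertion holds. Each finite convex combination of elements of $V\cH$ lies in $\cC_n$ for large $n$, and hence $R(f_n)\to R(f_*)$. By \eqref{quad} and \eqref{foc}, $c\|f_n-f_*\|^2\le R(f_n)-R(f_*)\to0$. Use this instead of \eqref{bias} in the preceding proof. Condition \eqref{growth} holds because $m_n\to\infty$.
\end{proof}

\section{The output weights must be restricted}
The following example satisfies the hypotheses of \cite[Theorem 6]{LSL}. Its variance condition does not apply, because $\tau=1/2$. The idea is that fitting the noise at two nearby points makes a network steep, and a steep network must be large at some point that has not been observed.

\begin{thm}\label{false}
Let $\cX=[0,1]$, $\tau=1/2$, $f_0=0$ and $\epsilon\sim N(0,1)$, and suppose $V_n/\sqrt n\to\infty$. There are a law of $X$ and sequences $r_n,M_n\to\infty$ with $r_n\le\sqrt n$ such that, along a subsequence, $\|\hat f_n\|\pto\infty$ for every choice of minimizers, and $|\G\hat f_n|\pto\infty$ for some choice of minimizers.
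\end{thm}
\begin{proof}
\emph{Step 1: a bound on the slope.} Fix $r$, $M$ and a set $\Gamma\subset[0,1]$ of $2^r$ points. We claim that there is a constant $B$ such that
\begin{equation}\label{slope}
\|f'\|_\infty\le B\max_\Gamma|f|
\end{equation}
for every network $f$ with $r$ units and input weights bounded by $M$, whatever its output weights.

Write $f=U/W$ with $W=\prod_j(1+e^{-\gamma_jx-b_j})$. Then $W\ge1$, and $W$ and $|W'|$ are bounded in terms of $r$ and $M$. The numerator solves the equation
\[
\prod_{J\subset\{1,\dots,r\}}\Bigl(\frac d{dx}-\lambda_J\Bigr)U=0,\qquad \lambda_J=-\sum_{j\in J}\gamma_j\in[-rM,rM].
\]
By Rolle's theorem, a nonzero solution of such an equation with real roots has fewer than $2^r$ zeros. So $(\|U\|_\infty+\|U'\|_\infty)/\max_\Gamma|U|$ is a finite, continuous function of the roots and of the nonzero vector of initial values at $0$. By homogeneity this vector may be taken on the unit sphere. Compactness then bounds the ratio, which proves \eqref{slope}.

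\emph{Step 2: the design.} Choose finite sets $\Gamma_k\subset(2^{-k},2^{1-k})$ with
\[
|\Gamma_1|=1,\qquad|\Gamma_{k+1}|=2^{q_k},\qquad q_k=\sum_{j\le k}(|\Gamma_j|+1),
\]
and let $a_k=\max\Gamma_k$. Write $V_n=\sqrt n\,v_n^4$, so that $v_n\to\infty$. We choose integers $n_k\ge\max(q_k^2,2n_{k-1})$ in turn, starting from $n_0=0$, each large enough for the requirements below. Put
\[
\delta_k=\frac1{n_kv_{n_k}^2},\qquad S_k=\Gamma_k\cup\{a_k+\delta_k\},\qquad
\pi_{k+1}=\frac1{kn_k},\qquad\pi_1=1-\sum_{k\ge2}\pi_k\ge\frac12 ,
\]
and require $2\delta_k<2^{1-k}-a_k$. The law of $X$ spreads mass $\pi_k$ evenly over $S_k$. Set $r_n=q_k$ and $M_n=k+1$ for $n_k\le n<n_{k+1}$, and $r_n=M_n=1$ for $n<n_1$.

Fix $k$, and write $n=n_k$, $v=v_n$, $q=q_k$ and $T=S_1\cup\dots\cup S_k$, so that $|T|=q$. The letter $A$ denotes constants that may depend on $k$ and $n_1,\dots,n_{k-1}$, but not on $n_k,n_{k+1},\dots$.

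The probability that some $X_i$ lies outside $T$ is at most $n\sum_{j>k}\pi_j\le2/k$. Each point of $T$ has mass at least $1/A$. Given the design, the means $\bar y(x)$ of the responses at the observed points are independent centered normal variables, with variances equal to the reciprocals of the counts. Hence, for $n_k$ large, the following event has probability at least $1-3/k$: the set of observed points is $T$, and
\[
\max_T|\bar y|\le\frac v{\sqrt n},\qquad|\bar y(a_k+\delta_k)-\bar y(a_k)|\ge\frac1{v\sqrt n}.
\]
We work on this event.

\emph{Step 3: every minimizer is large.} With $z=e^x$ we have $\sigma(x-1/j)=z/(z+e^{1/j})$. By partial fractions, the constant $1$ and these units for $1\le j\le q$ span the functions
\begin{equation}\label{rational}
\frac{p(z)}{\prod_{j\le q}(z+e^{1/j})},\qquad\deg p\le q .
\end{equation}
The $\ell_1$ norm of the output weights is at most $A$ times the largest absolute coefficient of $p$. All gaps in $T$ other than $\delta_k$ are at least $1/A$. Lagrange's formula therefore gives a function $f$ of the form \eqref{rational} that equals $\bar y$ on $T$ and whose output weights have $\ell_1$ norm at most
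\[
A\delta_k^{-1}\max_T|\bar y|\le A\sqrt n\,v^3\le V_n/2
\]
for $n_k$ large. Thus $f\in\cF_n$, and every least squares minimizer over $\cF_n$ must also equal $\bar y$ on $T$.

The mean value theorem on $[a_k,a_k+\delta_k]$ gives $\|\hat f_n'\|_\infty\ge\sqrt n\,v$. By \eqref{slope}, $|\hat f_n|\ge\sqrt n\,v/A$ at some point of $\Gamma_{k+1}$. That point has mass at least $1/(An)$. Hence $\|\hat f_n\|^2\ge v^2/A\ge k$ for $n_k$ large.

\emph{Step 4: normality fails.} Let $g$ be the function \eqref{rational} with $p(z)=\prod_{t\in T}(z-e^t)$. Its output weights have $\ell_1$ norm at most $A$, and it vanishes on $T$. On $[0,2^{-k}]$, which carries all the remaining mass, it has constant sign and $|g|\ge1/A$. So $P_ng=0$ and $|Pg|\ge1/(An)$. For $n_k$ large, both functions $f\pm\sqrt n\,v^3g$ lie in $\cF_n$ and are minimizers. Their images under $\G$ differ by $2nv^3|Pg|\ge v^3/A\ge2k$. Choosing the one whose image is larger in absolute value gives $|\G\hat f_n|\ge k$.
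\end{proof}

\end{document}
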